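# The price of an unknown Hessian in Byzantine-robust distributed estimation under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For private distributed least squares with a fraction $\alpha$ of Byzantine machines, this paper determines the error that cannot be averaged away when the Hessian is unknown and has condition number up to $\kappa$. Let each machine hold $n$ records in dimension $p$, and put $\eta=\alpha^2p/(n\varepsilon)^2$. With many machines, and up to logarithmic factors, the minimax prediction risk is $\min\{1,\kappa\eta\}$ when $n\ll p$ and $\eta\gg1/p$. It is $\min\{1,\alpha^2/n+\eta\}$ when either inequality is reversed. In this regime, privacy and robustness together create a dependence on $\kappa$ that neither creates alone. The lower bound covers all interactive protocols and uses only a randomly placed set of Byzantine machines. When $n\gg p$, a protocol that transmits only vectors removes the dependence on $\kappa$.

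## 1 Introduction

A machine that stores sensitive records protects them by perturbing what it sends. The same perturbation shelters a Byzantine machine, because a false message that stays within the noise looks honest. Statistics that need more noise are therefore easier to manipulate.

This matters most for second-order methods. Wang, Zhu and Zhu (2024) observed that a Hessian needs much more noise than a gradient, and they designed a private, Byzantine-robust quasi-Newton estimator that sends only vectors. Their analysis assumes a well-conditioned Hessian and $n\gg p^2$. Curvature, however, is most valuable when the Hessian is ill-conditioned. We ask whether a private and robust protocol can use curvature in that case, and whether vectors can replace the Hessian. The answers depend on whether one machine holds more records than there are parameters.

### 1.1 Problem formulation

Each of $m$ machines holds $n$ independent copies of a centered Gaussian vector $(x,y)\in\mathbb R^p\times\mathbb R$. The central processor holds no data. Let $\mathcal P_\kappa$ be the set of such laws with
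$$\kappa^{-1}I\preceq\Sigma:=\mathbb Exx^\top\preceq I,\qquad \mathbb Ey^2\le1 .$$
The target $\theta^*$ minimizes $\frac12\mathbb E(y-x^\top\theta)^2$, whose Hessian is $\Sigma$. We study the truncated excess prediction risk
$$\mathcal R=\inf_{\text{private protocols}}\ \sup_{\mathcal P_\kappa}\ \sup_{\text{attacks}}\ \mathbb E\min\{1,\|\hat\theta-\theta^*\|_\Sigma^2\},$$
where an attack controls at most $\alpha m$ machines. Section 2.2 gives the definitions.

Without privacy, Byzantine machines force a squared error of order $\alpha^2/n$ (Yin et al., 2018). Conditioning plays no statistical role, since the machines can upload their data. Without Byzantine machines, Li et al. (2024) and Auddy, Peng and Paul (2026) give private rates for well-conditioned problems. Enough honest machines can also remove ill-conditioning by the private preconditioning of Kamath et al. (2019). With a trusted curator, regression can be private and free of $\kappa$ (Brown et al., 2024), and robust as well (Liu, Kong and Oh, 2022).

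The closest lower bounds are the manipulation attacks of Cheu, Smith and Ullman (2021). For non-interactive protocols with $n=1$, they show that privacy can magnify the effect of corruption by $\sqrt p/\varepsilon$. Related trade-offs are studied by Chhor and Sentenac (2023), Allouah et al. (2023), and Ng, Berrett and Yu (2026). To our knowledge, none of these works determines the effect of an unknown ill-conditioned Hessian.

### 1.2 Contributions

Put $\eta=\alpha^2p/(n\varepsilon)^2$. For $m\gg p^2/\alpha^2$, Theorem 5.2 gives, up to logarithmic factors,
$$
\mathcal R\asymp\begin{cases}\min\{1,\kappa\eta\}, & n\ll p\ \text{ and }\ \eta\gg1/p,\\[2pt] \min\{1,\alpha^2/n+\eta\}, & n\gg p\ \text{ or }\ \eta\ll1/p.\end{cases}
$$

(1) **A barrier caused by conditioning.** For $n\ll p$, the largest tolerable Byzantine fraction is about $n\varepsilon/\sqrt{p\min\{\kappa,p\}}$, capped at a constant. Ill-conditioning thus lowers it from $n\varepsilon/\sqrt p$ to $n\varepsilon/p$. The number of machines enters the lower bound only through $\log m$.

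(2) **No restriction on interaction.** The lower bound allows any number of rounds, messages of any length, and repeated use of the same records. Only the complete transcript must be private. The attackers see no honest data and do not communicate with one another.

(3) **Vectors suffice when $n\gg p$.** A sequence of local ridge steps attains the rate without $\kappa$ in $O(1+\log\kappa)$ rounds. It succeeds when $\eta\ll1$, whereas our protocol based on noisy Hessians needs $\eta\ll1/p$.

(4) **An inequality for private mechanisms.** The main tool, Lemma 5.2, shows that a private function of $n\le p/8$ records leaves the posterior of a low-variance direction almost uniform, however small that variance is.

### 1.3 Organization

Section 2 fixes the notation and the model. Section 3 gives the aggregation rule, and Section 4 constructs three estimators. Section 5 states the lower bounds and the minimax rate. Section 6 discusses limitations, and Section 7 lists the assumptions. The proofs follow in the Supplementary Materials.

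## 2 Preliminaries

### 2.1 Notations

(1) $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between uses.

(2) We write
$$s=\log\frac{mnp}{\alpha},\qquad L=\log\frac{mnp\kappa}{\alpha\varepsilon\delta},\qquad R_*=CL^2\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n\varepsilon}\Big).$$

(3) A probability or an error is *negligible* if it is at most $e^{-AL}$, where $A$ can be made any fixed constant by enlarging the other constants.

(4) $\operatorname{clip}_r$ is projection onto the Euclidean ball of radius $r$. For matrices we use the Frobenius ball.

### 2.2 Protocols, privacy and attacks

A *protocol* is a sequence of boundedly many messages, each a finite bit string. The history determines the next speaker. A machine's message may depend on its records, its private randomness and the history. The estimator is a function of the transcript $\Pi$, which includes the central processor's randomness. Real messages are rounded with negligible error.

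A mechanism $M$ is $(\varepsilon,\delta)$-*private* if
$$\mathbb P\{M(\mathcal D)\in E\}\le e^\varepsilon\,\mathbb P\{M(\mathcal D')\in E\}+\delta$$
for all events $E$ and all data sets differing in one record. A protocol is private if its transcript is private when all machines are honest. The protocols of Section 4 satisfy more: each honest machine is protected whatever the other parties do.

An *attack* fixes a set of at most $\alpha m$ machines before the protocol starts. Their messages may depend on the true law and on all honest messages up to and including the current round.

**Lemma 2.1** (Dwork and Roth, 2014). *Let $\varepsilon<1$. If replacing one record moves a statistic by at most $\Delta$ in Euclidean norm, then adding $N(0,2\log(1.25/\delta)\Delta^2\varepsilon^{-2}I)$ makes it $(\varepsilon,\delta)$-private.*

## 3 Directional robust aggregation

We use a standard combination of clipping and a net. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^D$ with at most $5^D$ points, and let $\psi$ truncate to $[-2R,2R]$. Given $Y_1,\dots,Y_N$, the *aggregate at scale $R$* is any $z$ with
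$$\max_{u\in\mathcal U}\Big|\frac1N\sum_{j=1}^N\psi(\langle Y_j-z,u\rangle)\Big|\le10\alpha R .$$
It is zero if no such $z$ exists.

**Lemma 3.1.** *Let the $Y_j$ be i.i.d. with mean $\mu$, and suppose that $\mathbb E(|\langle Y_1-\mu,u\rangle|-R)_+\le\alpha R$ for every unit vector $u$. Let $\alpha\le1/25$ and $N\ge C(D+L)/\alpha^2$. Outside a negligible event, the aggregate is within $42\alpha R$ of $\mu$, even after any $2\alpha N$ vectors are replaced.*

**Remark 3.1.** Suppose that $\mathbb E\|Y_1\|^2$ and $1/R$ are at most $e^{CL}$. By the Cauchy–Schwarz inequality, the tail condition then holds if each $\langle Y_1,u\rangle$ lies within $R/2$ of some constant outside a negligible event.

## 4 Differentially private robust estimators

The central processor splits the machines at random into equal groups, one for each round. Each machine speaks once. All three estimators are private for every data set.

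### 4.1 Gradient estimator

Start from $\theta_0=0$. In round $t$, each machine of the current group computes
$$\frac1n\sum_{i=1}^n\operatorname{clip}_{C\sqrt pL}\{x_i(x_i^\top\theta_{t-1}-y_i)\}$$
and releases it by Lemma 2.1. The central processor subtracts the aggregate at scale $R_*$ from $\theta_{t-1}$. It stops after $\lceil C\kappa L\rceil$ rounds.

**Theorem 4.1.** *Under Assumptions 7.1 and 7.3, if $\kappa\le p$, the risk is at most $CL^5\kappa(\alpha^2/n+\eta)$.*

### 4.2 Hessian-based estimator

We make the recursion of Kamath et al. (2019) robust. Start from $W=I$. Each machine of the current group releases, by Lemma 2.1,
$$\frac1n\sum_{i=1}^n\operatorname{clip}_{CpL}(Wx_ix_i^\top W^\top).$$
Let $G$ be the symmetrized aggregate at scale $CL^2\{n^{-1/2}+p/(n\varepsilon)\}$, and replace $W$ by $(G+I/16)^{-1/2}W$. If $G+I/16$ is not positive definite, output zero. After $\lceil\log_2\kappa\rceil$ rounds, run the gradient estimator on $(Wx,y)$ with $\kappa=2$, and multiply its output by $W^\top$.

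**Theorem 4.2.** *Under Assumptions 7.1 and 7.3, if $L^4(\alpha^2/n+p\eta)\le c$, the risk is at most $CL^5(\alpha^2/n+\eta)$.*

### 4.3 Ridge-path estimator

When $n\gg p$, each machine can apply its own curvature. The central processor still does not know $\Sigma$, so noise and manipulation are controlled only in Euclidean norm. We let each round repair the error of the previous one.

Let $K=\lceil\log_2\kappa\rceil$ and $\lambda_k=2^k/\kappa$. Put $\tilde\lambda_0=0$, and $\tilde\lambda_k=\lambda_k$ for $k\ge1$. For local data $\mathcal D=(X,Y)$ and the current estimate $\theta$, define
$$H=X^\top X+n\tilde\lambda_kI,\qquad d(\mathcal D)=H^{-1}X^\top(Y-X\theta),\qquad r=Y-X(\theta+d).$$
Call $\mathcal D$ *regular* if $H$ is invertible and the following hold:

- (R1) $\|d\|\le C/\sqrt{\lambda_k}$ and $\max_i|r_i|\le C\sqrt L$.
- (R2) $\max_i|u^\top H^{-1}x_i|\le C\sqrt L/(n\sqrt{\lambda_k})$ for every coordinate vector $u$.
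- (R3) $\|X_JH^{-1}X_J^\top\|\le1/2$ for every set $J$ of at most $cn$ rows.

**Lemma 4.1.** *There is a function $\tilde d$, equal to $d$ on regular data sets, whose coordinates are bounded by $C/\sqrt{\lambda_k}$. Replacing one record of any data set changes each coordinate by at most $\Delta_k=CL/(n\sqrt{\lambda_k})$.*

The use of Lipschitz extensions for privacy goes back to Blocki et al. (2013) and Kasiviswanathan et al. (2013). Controlling stability through leverages and residuals follows Brown et al. (2024).

**Algorithm 1** (Ridge-path estimator). Start from $\theta=0$. For $k=0,\dots,K$:

1. The central processor sends $\theta$ to the $k$-th group.
2. Each machine in that group releases $\tilde d$ by Lemma 2.1, with sensitivity $\sqrt p\,\Delta_k$.
3. The central processor adds the aggregate at scale $R_*/\sqrt{\lambda_k}$ to $\theta$.

**Theorem 4.3.** *Under Assumptions 7.1 and 7.3, if $n\ge CpL^3$, the risk of Algorithm 1 is at most $CL^6(\alpha^2/n+\eta)$.*

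## 5 Lower bounds and the minimax rate

### 5.1 Hidden parameters

Draw a parameter $\vartheta$ from a prior, and then $n$ records from $P_\vartheta$. Let $\vartheta'$ be an independent copy of $\vartheta$. We call the parameter $(a,\gamma)$-*hidden* if
$$\mathbb E\phi(\vartheta,M)\le e^a\{\mathbb E\phi(\vartheta',M)+\gamma\}$$
for every countably valued $(\varepsilon,\delta)$-private mechanism $M$ and every measurable $\phi$ with values in $[0,1]$. This is the approximate max-information of Dwork et al. (2015), applied to the parameter in place of the data.

The definition concerns one machine. It yields an attack on every interactive protocol.

**Lemma 5.1.** *Suppose that $\vartheta$ is $(\alpha/20,\gamma)$-hidden, and make each machine Byzantine independently with probability $\alpha/8$. For every private protocol there are Byzantine strategies under which $(\vartheta,\Pi)$ is within total variation distance $32m\gamma/\alpha$ of a pair whose transcript is independent of $\vartheta$.*

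The attackers cancel the signal in the honest messages, as in Cheu, Smith and Ullman (2021). Here the cancellation is carried out on entire conversations.

**Lemma 5.2** (A low-variance direction is hidden). *Suppose that Assumption 7.1 holds, $n\le p/8$, $s\le cp$ and $0\le b\le1/8$. Let $v$ be uniform on the unit sphere of $\mathbb R^p$. Given $v$, let a record be $(z,y)$, where*
$$z=g+byv,\qquad g\sim N(0,I-vv^\top),\qquad y\sim N(0,1),$$
*with $g$ and $y$ independent. Then $v$ is $(a,\gamma)$-hidden with*
$$a=Cn\varepsilon\Big(\frac sp+b\sqrt{\frac sp}\Big),\qquad\gamma=Cn(\delta+e^{-s}).$$

Hidden-direction distributions are familiar from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). The difficulty here is that the mechanism sees $n$ records together, and these confine $v$ to a set of measure zero. Our proof moves $v$ within that set without changing the records. It then applies privacy to one linear constraint at a time.

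**Lemma 5.3.** *Under Assumption 7.1, let $\theta\sim N(0,b^2I/p)$ with $b\le1$, $x\sim N(0,I)$ and $y\mid x\sim N(x^\top\theta,1/2)$. For every $n$, the parameter $\theta$ is $(a,\gamma)$-hidden with $a=Cn\varepsilon b\sqrt{s/p}$ and $\gamma=Cn(\sqrt\delta+e^{-s})$.*

### 5.2 Main results

**Theorem 5.1** (Lower bounds). *Suppose that Assumptions 7.1 and 7.2 hold.*

*(1) For all $m$, $n$ and $\kappa$, $\ \mathcal R\ge c\min\{1,\alpha^2/n+\eta/s\}$.*

*(2) If $n\le p/8$, $s\le cp$ and $\alpha\ge Cn\varepsilon s/p$, then $\mathcal R\ge c\min\{1,\kappa\eta/s\}$.*

**Theorem 5.2** (Minimax rate). *Suppose that Assumptions 7.1–7.3 hold.*

*(1) If $n\ge CpL^3$ or $\eta\le c/(pL^7)$, then*
$$cL^{-1}\min\{1,\alpha^2/n+\eta\}\le\mathcal R\le CL^6\min\{1,\alpha^2/n+\eta\}.$$

*(2) If $n\le p/8$, $s\le cp$ and $\eta\ge Cs^2/p$, then*
$$cL^{-1}\min\{1,\kappa\eta\}\le\mathcal R\le CL^5\min\{1,\kappa\eta\}.$$

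**Remark 5.1.** Let $n\le p/8$ and $\kappa\ge p$. As $\alpha$ crosses a polylogarithmic window around $n\varepsilon/p$, the risk jumps from about $1/p$ to a constant. The failure occurs even when $y$ is an exact linear function of $x$, as shown at the end of Section S.8.

## 6 Discussions

With $n\gg p$, local curvature can replace a transmitted Hessian at a logarithmic cost. This supports the vector-only design of Wang, Zhu and Zhu (2024) well beyond the well-conditioned case. With $n\ll p$, no such replacement exists. Once manipulation overwhelms the noisy Hessian, every protocol is limited to the rate of gradient descent, including any quasi-Newton method.

The lower bounds apply to any class of M-estimation problems that contains Gaussian least squares. The upper bounds are proved only for that model, and only with enough machines for manipulation to dominate sampling error. We have not closed the logarithmic gaps, including the window $p/8<n<CpL^3$. We also do not claim polynomial running time for the net in Section 3 or the extension in Lemma 4.1.

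## 7 Assumptions

**Assumption 7.1** (Parameter range). The dimension $p$ exceeds an absolute constant, $\kappa\ge1$, $0<\alpha\le1/25$, and $\varepsilon,\delta\in(0,1)$. The protocol knows these parameters.

**Assumption 7.2** (Small $\delta$). $\delta\le\{\alpha/(mnp)\}^2=e^{-2s}$.

**Assumption 7.3** (Many machines). $m\ge Cp^2L^2/\alpha^2$.

**Remark 7.1.** Assumption 7.2 is used only for the lower bounds, and Assumption 7.3 only for the upper bounds.

## References

Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R. and Stephan, J. (2023). On the privacy-robustness-utility trilemma in distributed learning. *ICML*.

Auddy, A., Peng, X. and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.

Blocki, J., Blum, A., Datta, A. and Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

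Brown, G., Hayase, J., Hopkins, S., Kong, W., Liu, X., Oh, S., Perdomo, J. C. and Smith, A. (2024). Insufficient statistics perturbation: stable estimators for private least squares. *COLT*.

Cheu, A., Smith, A. and Ullman, J. (2021). Manipulation attacks in local differential privacy. *IEEE Symposium on Security and Privacy*.

Chhor, J. and Sentenac, F. (2023). Robust estimation of discrete distributions under local differential privacy. *ALT*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.

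Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Li, M., Tian, Y., Feng, Y. and Yu, Y. (2024). Federated transfer learning with differential privacy. arXiv:2403.11343.

Liu, X., Kong, W. and Oh, S. (2022). Differential privacy and robust statistics in high dimensions. *COLT*.

Ng, J. K. C., Berrett, T. B. and Yu, Y. (2026). Federated differential privacy with batch contamination. arXiv:2611.23551.

Wang, C., Zhu, L. and Zhu, X. (2024). Distributed quasi-Newton robust estimation under differential privacy. arXiv:2408.12353.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.

## Supplementary Materials

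### S.1 Proof of Lemma 3.1

Let $\xi=\langle Y_1-\mu,u\rangle$. For $|t|\le R$,
$$|\mathbb E\psi(\xi-t)+t|\le\mathbb E(|\xi-t|-2R)_+\le\alpha R .$$
By Hoeffding's inequality, outside a negligible event, the empirical mean of $\psi(\xi-t)$ is within $\alpha R$ of its expectation for all $u\in\mathcal U$ and $t\in\{0,\pm21\alpha R\}$. The replacements move it by at most $8\alpha R$. It is therefore within $10\alpha R$ of $-t$.

The case $t=0$ shows that $\mu$ is feasible. The other two cases and the monotonicity of $\psi$ show that a feasible $z$ has $|\langle z-\mu,u\rangle|\le21\alpha R$ for all $u\in\mathcal U$. Hence $\|z-\mu\|\le42\alpha R$. ∎

### S.2 Proofs of Theorems 4.1 and 4.2

In all three protocols, Assumption 7.3 makes the groups large enough for Lemma 3.1. Outside a negligible event, each group has Byzantine fraction at most $2\alpha$. Given the earlier rounds, the messages that the current group would send honestly are i.i.d. Put
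$$\zeta=43\alpha R_*=CL^2(\alpha/\sqrt n+\sqrt\eta).$$

*Theorem 4.1.* Let $T=\lceil C\kappa L\rceil$ and $e_t=\theta_t-\theta^*$. We may assume $2\sqrt T\zeta\le1$, since otherwise the claim is trivial.

While $\|e_{t-1}\|_\Sigma\le2$, the residuals are Gaussian with bounded variance, so clipping occurs with negligible probability. Each projection of an unclipped gradient has bounded sub-exponential norm. By Bernstein's inequality, its average deviates by at most $CL/\sqrt n$ outside a negligible event. The added noise has standard deviation at most $C\sqrt pL^{3/2}/(n\varepsilon)$ in each direction. By Remark 3.1 and Lemma 3.1, the aggregate is within $\zeta$ of $\Sigma e_{t-1}$.

Since $\|\Sigma^{1/2}(I-\Sigma)^k\|\le(k+1)^{-1/2}$ and $\|e_0\|_\Sigma\le1$, induction gives
$$\|e_t\|_\Sigma\le(1-1/\kappa)^t+2\sqrt t\,\zeta\le2 .$$
At $t=T$ the first term is negligible, and the claim follows.

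*Theorem 4.2.* Suppose that $I/\kappa'\preceq\Sigma'\preceq I$, where $\Sigma'=W\Sigma W^\top$. For $U$ of unit Frobenius norm, the centered Gaussian quadratic form $\langle U,Wxx^\top W^\top-\Sigma'\rangle$ has bounded sub-exponential norm. The preceding argument, in dimension $p^2$, gives
$$\|G-\Sigma'\|\le CL^2(\alpha/\sqrt n+\sqrt{p\eta})\le1/16 .$$
Thus $\Sigma'\preceq G+I/16\preceq(1+\kappa'/8)\Sigma'$, and the update replaces $\kappa'$ by $1+\kappa'/8$. After $\lceil\log_2\kappa\rceil$ rounds we have $\kappa'\le2$. Prediction loss is invariant under the change of variables, so Theorem 4.1 completes the proof. ∎

### S.3 Proof of Lemma 4.1

Delete a set $J$ of at most $cn$ rows from a regular data set, keeping the penalty $n\tilde\lambda_k$ fixed. The Woodbury identity gives
$$d-d_{-J}=H^{-1}X_J^\top(I-X_JH^{-1}X_J^\top)^{-1}r_J .$$
By (R1)–(R3), every unit vector $u$ satisfying the bound in (R2) obeys
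$$|u^\top(d-d_{-J})|\le2|J|\max_i|u^\top H^{-1}x_i|\max_i|r_i|\le|J|\Delta_k/2 .$$
If two regular data sets differ only on $J$, they have the same $d_{-J}$. Their values of $u^\top d$ then differ by at most $|J|\Delta_k$. For $|J|>cn$, this conclusion follows directly from (R1).

Each coordinate $d_l$ is therefore $\Delta_k$-Lipschitz on regular data sets for the Hamming distance. Define $\tilde d_l(\mathcal D)$ by truncating
$$\inf_{\mathcal D'\text{ regular}}\{d_l(\mathcal D')+\Delta_k\operatorname{dist}(\mathcal D,\mathcal D')\}$$
at $\pm C/\sqrt{\lambda_k}$. This function has the stated properties. It is semialgebraic, and hence measurable. ∎

### S.4 Proof of Theorem 4.3

We may assume $L\zeta\le c$. We prove by induction that the error after round $k$ equals $a_k+b_k$, where
$$\|b_k\|\le\zeta/\sqrt{\lambda_k},\qquad\|a_0\|_\Sigma\le\zeta,\qquad\|a_k\|_\Sigma\le(1+2/L)\|a_{k-1}\|_\Sigma+3\zeta\quad(k\ge1).\tag{S.1}$$
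Since $K\le2L$, these bounds imply $\|a_k\|_\Sigma\le CL\zeta\le1$. Since $\lambda_K\ge1$, they also imply the theorem.

Fix a round and write $\lambda=\lambda_k$. The incoming error is $e=a+b$, with $\|a\|_\Sigma\le1$ and $\|b\|\le\sqrt2\zeta/\sqrt\lambda$. For $k=0$, take $a=-\theta^*$ and $b=0$. Let $\hat\Sigma=X^\top X/n$ and $\nu=Y-X\theta^*$. Then
$$e+d=Se+H^{-1}X^\top\nu,\qquad S=\tilde\lambda_k(\hat\Sigma+\tilde\lambda_kI)^{-1}.\tag{S.2}$$

Because $n\ge CpL^3$, the event $\Omega=\{(1-1/L)\Sigma\preceq\hat\Sigma\preceq(1+1/L)\Sigma\}$ has negligible complement. Diagonalizing $\hat\Sigma$ gives $\|Sa\|_{\hat\Sigma}\le\|a\|_{\hat\Sigma}$ and $\|Sb\|_{\hat\Sigma}\le\sqrt\lambda\|b\|/2$. On $\Omega$, therefore,
$$\|Se\|_\Sigma\le(1+2/L)\|a\|_\Sigma+2\zeta .\tag{S.3}$$
For $k=0$ we have $S=0$.

*Regularity.* All statements in this step hold outside a negligible event. On $\Omega$, both $H\succeq n\Sigma/2$ and $H\succeq n\lambda I/2$ hold. Since
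$$d=H^{-1}X^\top(\nu-Xa)-(I-S)b$$
and $\|H^{-1}X^\top\|\le\sqrt{2/(n\lambda)}$, we get $\|d\|\le C/\sqrt\lambda$. By (S.2) and (S.3), $\|e+d\|_\Sigma\le C$.

The same bounds hold after deleting any one record. Given the other records, $u^\top H_{-i}^{-1}x_i$ is then Gaussian with variance at most $C/(n^2\lambda)$, for each fixed unit vector $u$. The leave-one-out residual is Gaussian with variance at most $C$. Restoring record $i$ multiplies both quantities by a factor in $(0,1]$. This proves (R1) and (R2).

For (R3), the matrix $X\Sigma^{-1/2}$ is standard Gaussian. The usual operator-norm tail bound and a union bound give $\|X_J\Sigma^{-1/2}\|\le\sqrt n/2$ for all $|J|\le cn$. Combine this with $H\succeq n\Sigma/2$.

*Aggregation.* Fix a unit vector $u$, and add it to the vectors in (R2). By Section S.3, outside a negligible event, $u^\top\tilde d$ agrees with a globally $\Delta_k$-Lipschitz function. McDiarmid's inequality bounds its fluctuation by $C\Delta_k\sqrt{nL}$. The added noise contributes at most $C\sqrt p\,\Delta_kL/\varepsilon$. Remark 3.1 therefore applies at scale $R_*/\sqrt\lambda$, and the aggregate equals $\mathbb E\tilde d+b_k$ with $\|b_k\|\le\zeta/\sqrt\lambda$.

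Set $a_k=e+\mathbb E\tilde d$. It differs negligibly from $\mathbb E\{(e+d)1_\Omega\}$. The last term of (S.2) has mean zero given $X$, so (S.3) proves (S.1). ∎

### S.5 Proof of Lemma 5.1

Put $\beta=\alpha/8$. For a history $h$, let $w_j(h;\vartheta)$ be the probability that machine $j$, holding data from $P_\vartheta$, produces its messages in $h$ when it is fed the other messages. Let $\bar w_j(h)$ be the average over the prior, and let $w_0(h)$ be the corresponding factor for the central processor.

In the *reference run*, all machines are honest and machine $j$ has its own independent parameter $\vartheta_j$. A history then has probability $w_0\prod_j\bar w_j$.

For fixed $\vartheta$, define
$$B_j(h)=\beta^{-1}\{\bar w_j(h)-(1-\beta)w_j(h;\vartheta)\}.$$
This function equals one at the empty history and does not change when another party speaks. When $j$ speaks, $\sum_oB_j(ho)=B_j(h)$, where $o$ ranges over messages. A Byzantine machine $j$ sends $o$ with probability proportional to $B_j(ho)_+$.

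Let $\tilde B_j(h)$ be the product of these probabilities along $h$. The normalizing sum at $h$ is at least $B_j(h)$. By induction, $\tilde B_j\le B_j$ as long as $B_j$ has remained nonnegative, and $\tilde B_j=0$ when $B_j$ first becomes negative.

Under the attack, a history has probability
$$w_0\prod_j\{(1-\beta)w_j+\beta\tilde B_j\}.$$
This is at most its reference probability if no $B_j$ has become negative. The required total variation distance is thus at most the probability, under the attack, that some $B_j$ becomes negative.

Consider a history at whose last message this happens for the first time, with speaker $j$. Its probability is at most $w_0w_j\prod_{k\ne j}\bar w_k$. Let $E_j$ be the set of pairs $(\vartheta,\Pi)$ for which $B_j$ is negative on some prefix of $\Pi$. Summing over histories bounds the distance by $\sum_jP_j$, where
$$P_j=\mathbb P_{\rm ref}\{(\vartheta_j,\Pi)\in E_j\}.$$

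Define $P_j'$ in the same way, with an independent $\vartheta'$ in place of $\vartheta_j$. At the first prefix where $B_j<0$, we have $\bar w_j<(1-\beta)w_j$. Summing over such prefixes gives $P_j'\le(1-\beta)P_j$.

The reference transcript is a private mechanism applied to the records of machine $j$. Since $e^{\alpha/20}\le1+\beta/2$, the hypothesis yields
$$P_j\le(1+\beta/2)P_j'+2\gamma\le(1-\beta/2)P_j+2\gamma .$$
Hence $P_j\le32\gamma/\alpha$. ∎

### S.6 Proof of Lemma 5.2

For a function $\phi$ on the unit sphere of $\mathbb R^q$ and $|h|\le1$, let $A_h\phi(e)$ be its average over $\{\omega:\langle\omega,e\rangle=h\}$. The next lemma adapts the argument of Klartag and Regev (2011), who treat $h=0$. Norms refer to the uniform probability measure.

**Lemma S.1.** *Let $0\le\phi\le1$ have mean $\bar\phi\ge e^{-s}$, where $1\le s\le cq$. Then*
$$\|A_h\phi-\bar\phi\|_1\le C(|h|\sqrt s+s/q)\,\bar\phi .$$

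*Proof.* The left side is at most $2\bar\phi$, so we may assume that $h^2s$ is below a small constant. Put $\mu=\phi/\bar\phi$, and let $\mu_k$ be its spherical harmonic component of degree $k$.

Every spherical harmonic $Y$ of degree $k$ satisfies $\|Y\|_r\le(r-1)^{k/2}\|Y\|_2$ for $r\ge2$ (Beckner, 1992). Also $\|\mu\|_{r/(r-1)}\le e^{s/r}$. Applying Hölder's inequality to $\langle\mu,\mu_k\rangle$ with $r=2\max\{1,s/k\}$ gives
$$\|\mu_k\|_2^2\le(2e\max\{1,s/k\})^k .$$

The operator $A_h$ acts on degree $k$ as multiplication by a scalar $\chi_k$. Testing it on $(\omega_1+i\omega_2)^k$ gives
$$\chi_k=\mathbb E\big(h+i\sqrt{1-h^2}\,Z\big)^k,$$
where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{q-1}$. Thus $\chi_1=h$, and
$$\chi_k^2\le\mathbb E\{h^2+(1-h^2)Z^2\}^k\le\{h^2+2k/(q-1)\}^k .$$
The middle expression is nonincreasing in $k$.

Let $k_0=\lfloor c_0q\rfloor$ with $c_0$ small. For $2\le k\le k_0$,
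$$\chi_k^2\|\mu_k\|_2^2\le\big\{C(h^2s+\max\{s,k\}/q)\big\}^k,$$
and the base is at most $1/4$. These terms sum to at most $C(h^2s+s/q)^2$. The term $k=1$ is at most $Ch^2s$. The terms $k>k_0$ sum to at most $4^{-k_0}\|\mu\|_2^2\le4^{-k_0}e^s\le C/q^2$. Therefore $\|A_h\mu-1\|_2^2\le C(h^2s+s^2/q^2)$. ∎

Now fix a private mechanism $M$ and a test function $\phi$. Let $\rho$ be independent of everything else and distributed as a coordinate of a uniform unit vector in $\mathbb R^p$. Define
$$\mathcal S_i=\{u:\|u\|=1,\ \langle z_k,u\rangle=by_k\text{ for all }k\le i\},\qquad\mathcal T_i=\{u\in\mathcal S_i:\langle u,v\rangle=\rho\}.$$
Note that $v\in\mathcal S_i$. Let $\Phi_i$ be the uniform average of $\phi(u,M)$ over $\mathcal T_i$, with $\Phi_i=0$ if $\mathcal T_i$ is empty. Here $M$ is always computed from all $n$ records.

**Step 1: geometry.** Write $u=\rho v+\sqrt{1-\rho^2}\,w$, with $w$ a unit vector orthogonal to $v$. The constraints defining $\mathcal T_i$ become
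$$\langle g_k,w\rangle=b'y_k\quad(k\le i),\qquad b'=b\sqrt{(1-\rho)/(1+\rho)} .$$
Let $w_i^0$ be the minimum-norm solution of these linear equations. Then $\mathcal T_i$ is nonempty exactly when $\|w_i^0\|\le1$, and $\|w_i^0\|$ is nondecreasing in $i$.

With probability at least $1-Ce^{-cp}$, we have $|\rho|\le1/2$, $\sum_ky_k^2\le p$, and the smallest singular value of $(g_1,\dots,g_n)$ is at least $\sqrt p/2$. This uses $n\le p/8$. Consequently each event
$$\mathcal G_i=\{|\rho|\le1/2,\ \|w_i^0\|\le4b\}$$
has probability at least $1-Ce^{-s}$.

**Step 2: the endpoints.** A uniform point of $\mathcal T_0$, with $\rho$ random, is uniform on the sphere and independent of $(v,M)$. Hence
$$\mathbb E\Phi_0=\mathbb E\phi(v',M).\tag{S.4}$$

The orthogonal maps fixing $z_1,\dots,z_n$ act transitively on $\mathcal S_n$. By rotation invariance of the model, $v$ is uniform on $\mathcal S_n$ given the records, $\rho$ and $M$. The same symmetry shows that emptiness of $\mathcal T_n$ depends only on the records and $\rho$.

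When $\mathcal T_n$ is nonempty, moving from $v$ to a uniform point of $\mathcal T_n$ commutes with these maps. It therefore preserves the uniform law on $\mathcal S_n$. It follows that
$$\mathbb E\Phi_n=\mathbb E\{\phi(v,M)1_{\mathcal T_n\ne\emptyset}\}\ge\mathbb E\phi(v,M)-Ce^{-s}.\tag{S.5}$$

**Step 3: one fresh constraint.** Put $D=\Phi_i-\Phi_{i-1}$. Define $D'$ in the same way, but form the $i$-th constraint from a fresh pair $(g,y)$ and leave $M$ unchanged. Condition on $v$, $\rho$, $M$ and the first $i-1$ records. If $\mathcal T_{i-1}$ is empty, then $D'=0$.

Otherwise, parametrize $\mathcal T_{i-1}$ by $w=w_{i-1}^0+r\omega$, where $r^2=1-\|w_{i-1}^0\|^2$. The vector $\omega$ ranges over the unit sphere of $V=\{v,g_1,\dots,g_{i-1}\}^\perp$, which has dimension $p-i$. If $g_V$ is the projection of $g$ on $V$, the new constraint is
$$\Big\langle\omega,\frac{g_V}{\|g_V\|}\Big\rangle=h,\qquad h=\frac{b'y-\langle g,w_{i-1}^0\rangle}{r\|g_V\|}.$$
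The direction of $g_V$ is uniform and independent of $h$. Given $h$, the new average therefore has mean $\Phi_{i-1}$ if $|h|\le1$, and it is zero otherwise. Thus $\mathbb ED'\le0$.

On $\mathcal G_{i-1}$, the conditional mean of $h^2$ is at most $Cb^2/p$. When $\Phi_{i-1}\ge e^{-s}$, apply Lemma S.1, whose bound also holds trivially for $|h|>1$. When $\Phi_{i-1}<e^{-s}$, the conditional mean of $|D'|$ is at most $2e^{-s}$. Altogether,
$$\mathbb E|D'|\le C\tau\,\mathbb E\Phi_{i-1}+Ce^{-s},\qquad\tau=s/p+b\sqrt{s/p}.$$

**Step 4: privacy.** Swap the $i$-th record with the fresh one. This shows that $D'$ has the law of $D$ with $M$ run on a neighboring data set. Both $D_+$ and $(-D)_+$ take values in $[0,1]$, so privacy gives
$$\mathbb ED\le e^\varepsilon\,\mathbb ED'_+-e^{-\varepsilon}\,\mathbb E(-D')_++2\delta\le\mathbb ED'+2\varepsilon\,\mathbb E|D'|+2\delta .$$
By Step 3,
$$\mathbb E\Phi_i\le(1+C\varepsilon\tau)\,\mathbb E\Phi_{i-1}+C(\delta+e^{-s}).$$
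Iterate over $i\le n$ and use (S.4) and (S.5). ∎

### S.7 Proof of Lemma 5.3

Fix $\theta$. The score $S_i=2x_i(y_i-x_i^\top\theta)$ has mean zero and covariance $2I$. The score of $M$ is $\xi(\theta,M)=\sum_i\mathbb E(S_i\mid M)$.

Let $f$ be the conditional density of record $i$ given $M$, relative to $P_\theta$, and let $\tilde f$ truncate it to $[e^{-\varepsilon},e^\varepsilon]$. Under the product of the laws of the record and of $M$, privacy gives $\mathbb E|f-\tilde f|\le2\delta$. The Cauchy–Schwarz inequality yields
$$\Big\|\int S_i(\tilde f-1)\,dP_\theta\Big\|\le3\varepsilon,\qquad\mathbb E\|S_i\||f-\tilde f|\le\{2\delta\,\mathbb E\|S_i\|^2(f+1)\}^{1/2}\le3\sqrt{p\delta}.$$
Hence $\mathbb E(\|\xi\|-3n\varepsilon)_+\le3n\sqrt{p\delta}$.

We now use the Gaussian rotation argument of Maurey and Pisier. Let $\theta_t=\theta\cos t+\theta'\sin t$, let $M_t$ be the output on data from $P_{\theta_t}$, and put $F(t)=\mathbb E\phi(\theta,M_t)$. Differentiating the Gaussian likelihood gives
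$$F'(t)=\mathbb E\{\phi(\theta,M_t)\langle\xi(\theta_t,M_t),\dot\theta_t\rangle\}.$$
The vector $\dot\theta_t$ is independent of $(\theta_t,M_t)$. The inner product therefore equals $b\|\xi\|Z/\sqrt p$, where $Z$ is standard normal and independent of $\xi$. Splitting at $\|\xi\|=3n\varepsilon$ and $|Z|=\sqrt{2s}$ gives
$$|F'(t)|\le Cn\varepsilon b\sqrt{s/p}\,F(t)+Cn(\sqrt\delta+e^{-s}).$$
Gronwall's inequality from $\pi/2$ to $0$ proves the claim. ∎

### S.8 Proofs of Theorems 5.1 and 5.2

Under Assumption 7.2, Lemmas 5.2 and 5.3 have $\gamma\le Cne^{-s}$. Thus $32m\gamma/\alpha\le C/p\le1/8$. By Markov's inequality, the random Byzantine set in Lemma 5.1 exceeds $\alpha m$ with probability at most $1/8$.

Suppose that the parameter is $(\alpha/20,\gamma)$-hidden, and that an event has probability $P$ when the transcript is independent of the parameter. Then, with probability at least $P-1/4$, the attack is admissible and the event occurs.

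*Theorem 5.1(1).* Apply Lemma 5.3 with $b^2=\min\{1/4,c\eta/s\}$, so that $a\le\alpha/20$. If $\hat\theta$ is independent of $\theta$, the event
$$\langle\hat\theta,\theta\rangle\le0,\qquad b^2/2\le\|\theta\|^2\le2b^2$$
has probability at least $7/16$. On it, the law belongs to $\mathcal P_1$ and the loss is at least $b^2/2$. Hence $\mathcal R\ge c\min\{1,\eta/s\}$.

The term $\alpha^2/n$ follows from the usual two-point argument (see Yin et al., 2018). In the same model, take $\theta=0$ and a parameter of norm $\alpha/(8\sqrt n)$. By Pinsker's inequality, their $n$-record laws $P,P'$ are within total variation distance $\beta=\alpha/8$. There are therefore laws $Q,Q'$ with $(1-\beta)P+\beta Q=(1-\beta)P'+\beta Q'$. Byzantine machines that run the protocol on data from $Q$ or $Q'$ make the two transcript laws equal. This gives $\mathcal R\ge c\alpha^2/n$.

*Theorem 5.1(2).* By part (1), we may assume $\kappa\ge2$. Put
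$$\sigma^2=2/\kappa,\qquad b^2=\min\{\sigma^2/64,\ c\eta/s\}.$$
Take $(z,y)$ from Lemma 5.2, and let $x=(z+\sigma g')/\sqrt2$ with independent $g'\sim N(0,I)$. A mechanism that is private in the records $(x,y)$ is private in the records $(z,y)$. The choice of $b$ and the condition $\alpha\ge Cn\varepsilon s/p$ give $a\le\alpha/20$.

The matrix $\Sigma$ has eigenvalue $(\sigma^2+b^2)/2$ along $v$ and the larger eigenvalue $(1+\sigma^2)/2$ on $v^\perp$. The law thus belongs to $\mathcal P_\kappa$, and $\theta^*=\sqrt2\,bv/(\sigma^2+b^2)$. An estimator independent of $v$ satisfies $\langle\hat\theta,v\rangle\le0$ with probability at least $1/2$. On that event,
$$\|\hat\theta-\theta^*\|_\Sigma^2\ge\frac{\sigma^2+b^2}{2}\|\theta^*\|^2=\frac{b^2}{\sigma^2+b^2}\ge c\min\{1,\kappa\eta/s\}.$$
This proves part (2).

For the noiseless claim in Remark 5.1, let $\kappa\ge p$, $b=\kappa^{-1/2}$ and $x=z$. Then $y=x^\top v/b$ exactly, and $b\sqrt{s/p}\le s/p$. Under the conditions of part (2), the same argument gives loss at least $1$ with probability at least $1/4$.

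*Theorem 5.2.* The lower bounds follow from Theorem 5.1, since $s\le L$ and $\eta\ge Cs^2/p$ is equivalent to $\alpha\ge\sqrt C\,n\varepsilon s/p$.

For the upper bound in (1), use Theorem 4.3 if $n\ge CpL^3$. Otherwise $\alpha^2/n\le CL^3\eta$, so $\eta\le c/(pL^7)$ implies the hypothesis of Theorem 4.2.

For the upper bound in (2), we may assume $\kappa\eta\le1$. Then $\kappa\le p$ and $\alpha^2/n\le\eta$, and Theorem 4.1 applies. ∎
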